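# A Short Analysis of Active Learning of Halfspaces via Noisy Query Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hassani and Karbasi learn a halfspace from noisy membership queries by reducing the problem to $d-1$ planar problems, each solved by a Bayesian bisection algorithm called DC². Their main theorem says that, at any fixed noise rate below $1/2$, the posterior mode of DC² is $\epsilon$-accurate with probability $1-\delta$ after $O(\log\frac1\epsilon+\log\frac1\delta)$ queries. We give a short proof for the unmodified algorithm and every target. It consists of one inequality about a single coin flip and a deterministic bound on the posterior density. We also correct the explicit number of rounds in the original statement, and we derive the $d$-dimensional guarantee from Pythagoras' theorem.

## 1 Introduction

A passive learner is handed its examples, whereas an active learner chooses them. Under *query synthesis* it may choose any point of the space. Here the goal is to learn the unit normal $h^*\in\mathbb R^d$ of a halfspace. A query $x$ is answered by $\operatorname{sign}\langle x,h^*\rangle\in\{-1,1\}$, flipped independently with a known probability $\rho<1/2$. Given $\epsilon,\delta\in(0,1)$, the learner must output $\hat h$ such that $\|\hat h-h^*\|<\epsilon$ with probability at least $1-\delta$. We write
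$$\gamma=1-2\rho .$$
Logarithms are natural, and constants in $O(\cdot)$ may depend on $\rho$.

Chen, Hassani and Karbasi [3] address this problem with a planar algorithm, DC², and a reduction, dimension coupling (DC). The difficult part is the planar theorem. Their argument divides an arc into more sectors than there are rounds and finds an uncut sector by pigeonhole. It then splits into cases according to how many queries separate that sector from the target, and balances three Chernoff estimates.

Our contribution is a proof that needs none of these steps. On either side of the target, the posterior mass of a farther arc divided by that of a nearer arc is a supermartingale. It follows that few query lines pass far from the target. A deterministic comparison then bounds the density at all distant points at once. The only outside result we use, beyond elementary inequalities, is the maximal inequality for nonnegative supermartingales.

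Theorem 1 of [3] also gives a closed formula for the number of rounds. That formula is too small when $\rho$ is close to $1/2$ (Appendix C), so we prove the $O(\log\frac1\epsilon+\log\frac1\delta)$ bound with a different explicit constant, which we have not optimized.

Section 2 treats the plane, Section 3 treats general $d$, and Section 4 discusses earlier work. The proofs are in the Appendix.

## 2 DC²: The 2-Dimensional Problem

Let $e_1,e_2$ be orthonormal, and let $S^1$ be the unit circle of their span, with uniform probability measure $\mu$. Suppose that the projection of $h^*$ onto this plane is nonzero, and let $h^\perp\in S^1$ be its normalization. Queries in the plane have the same answers for $h^\perp$ as for $h^*$.

> **Algorithm 1: DC²** (from [3]). Start with the density $f_0\equiv1$ with respect to $\mu$. For $m=1,\dots,T$:
>
> 1. Choose any $x_m\in S^1$ with $\int\operatorname{sign}\langle x_m,h\rangle f_{m-1}(h)\,d\mu(h)=0$.
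> 2. Query $x_m$ and receive $y_m$.
> 3. Apply Bayes' rule: $f_m(h)=f_{m-1}(h)\,\bigl(1+\gamma y_m\operatorname{sign}\langle x_m,h\rangle\bigr)$.
>
> Return any maximizer $\hat e$ of $f_T$.

Ties $\langle x,h\rangle=0$ may be resolved to $\pm1$ by any fixed rule, which is the same for the oracle and for Bayes' rule. The choice in step 1 may depend arbitrarily on the past.

**Theorem 1 (Proof in Appendices A and B).** *Let $0\le\rho<1/2$ and $\epsilon,\delta\in(0,1)$. For every $h^\perp$ and every*
$$T\ \ge\ \frac{232}{\gamma^3}\,\log\frac{36}{\gamma^2\min\{\epsilon,\delta\}}\ =\ O\Bigl(\log\frac1\epsilon+\log\frac1\delta\Bigr),\tag{1}$$
*the output of DC² satisfies $\|\hat e-h^\perp\|<\epsilon$ with probability at least $1-\delta$.*

The density $f_m$ is piecewise constant with $O(m)$ pieces. Hence the running time is $O(T^2)$, as observed in [3].

## 3 The Dimension Coupling Framework

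> **Algorithm 2: DC** (from [3]). Let $E$ be an orthonormal basis of $\mathbb R^d$. While $|E|>1$, remove any two vectors from $E$, run DC² on their span, and insert the output into $E$. Return the remaining vector $\hat h$.

For example, when $d=4$ one may couple $e_1$ with $e_2$, then $e_3$ with $e_4$, and finally the two outputs.

A call is *$\epsilon$-accurate* if its output is within distance $\epsilon$ of the normalized projection of $h^*$ onto its plane. If that projection is zero, every output counts as accurate.

**Theorem 2 (Proof in Appendix D).** *For every order of coupling, DC makes $d-1$ calls. Suppose that $\epsilon\le1$ and that each call, given the past, is $\epsilon$-accurate with probability at least $1-\delta$. Then, with probability at least $1-(d-1)\delta$,*
$$\|\hat h-h^*\|\le\epsilon\sqrt{2(d-1)} .$$

This implies the bound $5\epsilon(d-1)$ of [3, Theorem 2]. With either bound, giving all calls the same parameters leads to $O(d\log\frac d{\epsilon\delta})$ queries. Letting the parameters depend on the height in a balanced tree removes the $\log d$ and gives the complexity announced in [3].

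**Corollary 3 (Proof in Appendix D).** *With a suitable order and suitable parameters, DC achieves $\|\hat h-h^*\|<\epsilon$ with probability at least $1-\delta$. It uses $O(d(\log\frac1\epsilon+\log\frac1\delta))$ queries and $O(d(\log\frac1\epsilon+\log\frac1\delta)^2)$ operations, where posing a query counts as one operation, as in [3].*

## 4 Related Work

Querying the posterior median is due to Horstein [6], and Shayevitz and Feder [9] proved that his scheme achieves capacity. Waeber, Frazier and Henderson [11] proved geometric convergence on an interval for a target drawn from the prior. A recent paper [12] obtains geometric convergence, according to its abstract, by following the oscillation of the queries around the target. Theorem 1 concerns a fixed target and has two further features. The output is the *mode* of the density, which may lie in a sector of tiny mass. Moreover, the domain is a circle, so a query line that passes near the target also passes near its antipode.

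Burnashev and Zigangirov [2] restricted the queries to a grid. Discrete noisy search was developed further in [1, 4, 7, 8], in part with sharp dependence on the noise. These works analyze different algorithms and do not give Theorem 1.

Several of our tools come from this literature. Using posterior odds as a supermartingale goes back to [2] and appears in Nowak [8]. Taking square roots is the classical Bhattacharyya bound. The smaller of the posterior masses on the two sides of a point is tracked in [11]. Counting the queries that land near the target is central to [3] and to Gretta and Price [5].

The closest work is [3] itself, which contains the only earlier argument for Theorem 1 that we know. We keep its plan of comparing the density at the target with the density elsewhere. Its comparison lemma treats one fixed competitor, whereas the mode requires a bound for all competitors simultaneously. Lemma 5 below supplies such a bound.

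## Appendix

### A Proof of Theorem 1

Assume $0<\rho<1/2$, so that all densities are positive. The case $\rho=0$ is in Appendix B.

Identify $t\in(-1,1]$ with the point $h_t\in S^1$ at angle $\pi t$ from $h^\perp$. The target is then $0$, and $d\mu=dt/2$. Write $P_m(A)=\int_Af_m\,d\mu$ and
$$s_m(t)=\operatorname{sign}\langle x_m,h_t\rangle\,\operatorname{sign}\langle x_m,h^\perp\rangle .$$
Let $\xi_m=1$ if the $m$-th answer is correct, and $\xi_m=-1$ if it is flipped. Given the past and $x_m$, we have $\xi_m=\pm1$ with probability $(1\pm\gamma)/2$. The update becomes
$$f_m(t)=f_{m-1}(t)\,\bigl(1+\gamma\xi_ms_m(t)\bigr).\tag{2}$$
The *query line*, orthogonal to $x_m$, divides the circle into two halves of $P_{m-1}$-mass $1/2$, on which $s_m$ has opposite signs. Note that $s_m(0)=1$, and that $s_m$ is nonincreasing in $|t|$ on each of the half-circles $(0,1)$ and $(-1,0)$.

Set
$$\alpha=\frac{\gamma^2\min\{\epsilon,\delta\}}{36},\qquad\kappa=1-\frac{\gamma^2}8,\qquad I=[-\alpha,\alpha],\qquad W=\{t:|t|\ge1-\alpha\}.$$
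Thus $W$ is the arc antipodal to $I$. Call a round *near* if its line meets $I$, and *far* otherwise. In a far round, $s_m=1$ on $I$ and $s_m=-1$ on $W$. Finally, let
$$K=\Bigl(\frac{1+\gamma}{1-\gamma}\Bigr)^{\#\{m\le T\ :\ \text{round $m$ is far and }\xi_m=-1\}} .$$

By Lemma 4 below, with probability at least $1-36\alpha/\gamma^2\ge1-\delta$ we have
$$\text{(a) } f_T(0)\ge\alpha^2\kappa^{-2T},\qquad\text{(b) } \max_{m\le T}P_m(W)\le\frac{\gamma^2}{16},\qquad\text{(c) } K\le\alpha^{-25/\gamma}.$$
By Lemma 5 below, (b) implies $f_T(t)\le2K\kappa^{-T}/\alpha$ whenever $|t|\ge2\alpha$. For all such $t$, therefore,
$$\frac{f_T(t)}{f_T(0)}\le2\alpha^{-3-25/\gamma}\kappa^T<\alpha^{-29/\gamma}e^{-\gamma^2T/8}\le1,$$
where the last step is (1). So every maximizer of $f_T$ has $|t|<2\alpha$, and its distance from $h^\perp$ is less than $2\pi\alpha<\epsilon$. It remains to prove the two lemmas.

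**Lemma 4.** *With probability at least $1-36\alpha/\gamma^2$, statements (a), (b) and (c) all hold.*

*Proof.* We use Ville's inequality [10]: a nonnegative supermartingale started at $z_0$ reaches a level $z>0$ with probability at most $z_0/z$.

For $-1\le a\le b\le1$, let $Q=(1+\gamma\xi_ma)/(1+\gamma\xi_mb)$. Averaging over the two values of $\xi_m$ gives
$$\mathbb EQ=1-\frac{\gamma^2(b-a)(1-b)}{1-\gamma^2b^2}\le1.\tag{3}$$
If $a\le0$ and $b=1$, it also gives
$$\bigl(\mathbb E\sqrt Q\bigr)^2=\frac{1+\gamma^2a+\sqrt{(1-\gamma^2)(1-\gamma^2a^2)}}2\le1-\frac{\gamma^2}4\le\kappa^2.\tag{4}$$

Let $\lambda_m(A)$ be the average of $s_m$ over an arc $A$ under $P_{m-1}$. By (2), round $m$ multiplies the mass of $A$ by $1+\gamma\xi_m\lambda_m(A)$. If $H$ is either of the half-circles $(0,1)$ and $(-1,0)$, the monotonicity of $s_m$ gives
$$\lambda_m(W\cap H)\le\lambda_m(H)\le\lambda_m(I\cap H).\tag{5}$$

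(a) We have $f_T(0)=\prod_m(1+\gamma\xi_m)$, so (4) with $a=0$ gives $\mathbb E[f_T(0)^{-1/2}]\le\kappa^T$. By Markov's inequality, (a) fails with probability at most $\alpha$.

(b) By (3) and (5), the sum of $P_m(W\cap H)/P_m(H)$ over the two half-circles is a supermartingale. It starts at $2\alpha$ and is at least $P_m(W)$. Hence (b) fails with probability at most $32\alpha/\gamma^2$.

(c) Let $N_m^H$ count the far rounds $j\le m$ with $\lambda_j(H)\le0$. Then
$$\kappa^{-N_m^H}\sqrt{P_m(H)/P_m(I\cap H)}$$
is a supermartingale. Indeed, in a counted round $\lambda_m(I\cap H)=1$, so (4) applies. In any other round, (3), (5) and Jensen's inequality apply.

This process starts at $\alpha^{-1/2}$, and the square root is always at least $1$. So, except with probability $\alpha$, we have $\kappa^{-N^H_T}\le\alpha^{-3/2}$, which gives $N_T^H\le12\gamma^{-2}\log\frac1\alpha$.

Since $\int s_m\,dP_{m-1}=0$, every far round is counted for at least one of the two half-circles. Except with probability $2\alpha$, the number $N$ of far rounds is therefore at most $24\gamma^{-2}\log\frac1\alpha$.

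A far round contributes to $K$ a factor with conditional mean $\frac{1+\gamma}2+\frac{1-\gamma}2\cdot\frac{1+\gamma}{1-\gamma}=1+\gamma$. Hence $\mathbb E[K(1+\gamma)^{-N}]=1$. Outside one more event of probability at most $\alpha$, we get $K\le e^{\gamma N}/\alpha\le\alpha^{-25/\gamma}$.

The failure probabilities add up to at most $4\alpha+32\alpha/\gamma^2\le36\alpha/\gamma^2$. ∎

**Lemma 5.** *On every run satisfying (b), we have $f_T(t)\le2K\kappa^{-T}/\alpha$ for all $|t|\ge2\alpha$.*

*Proof.* **Points outside $W$.** By symmetry, assume $2\alpha\le t<1-\alpha$, and take any $u\in(\alpha,2\alpha)$. The ratio $f_m(t)/f_m(u)$ can change only if the line meets $[u,t]$, and such a round is far. Since $s_m(t)\le s_m(u)$, the ratio can increase only if the answer is flipped, and then by the factor $\frac{1+\gamma}{1-\gamma}$. Thus $f_T(t)\le Kf_T(u)$. Integrating over $u$ gives $\frac\alpha2f_T(t)\le K$, which suffices.

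**Points in $W$.** Let $t\in W$. Its antipode $\bar t\in I$ splits the complement of $W$ into two open arcs $U$ and $V$. Put
$$g_m=f_m(t)\min\{P_m(U),P_m(V)\},\qquad\text{so that } g_0\le\tfrac12 .$$

In a far round, $s_m(t)=-1$, and each mass grows by a factor of at most $1+\gamma$. So $g_m/g_{m-1}$ is at most $1-\gamma^2$ if the answer is correct, and at most $(1-\gamma^2)\frac{1+\gamma}{1-\gamma}$ if it is flipped.

In a near round, the line meets the complement of $W$ in exactly one point. Consequently $s_m\equiv-s_m(t)$ on one of the two arcs, say $U$. (If that point is not $\bar t$, take the uncut arc. If it is $\bar t$, the two arcs have constant and opposite signs.) By (2), the round multiplies $f(t)P(U)$ by exactly $1-\gamma^2$. Since $U$ lies on one side of the line, $P_{m-1}(U)\le\frac12$, and so (b) gives
$$P_{m-1}(V)\ge\tfrac12-\tfrac{\gamma^2}{16}=\tfrac\kappa2\ge\kappa P_{m-1}(U).$$
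Hence $g_m\le(1-\gamma^2)f_{m-1}(t)P_{m-1}(U)\le(1-\gamma^2)\,g_{m-1}/\kappa$.

Multiplying over all rounds, we obtain
$$g_T\le\tfrac12K\kappa^{-T}(1-\gamma^2)^T.\tag{6}$$

One of $U,V$ contains $A=(\alpha,1-\alpha)$, and the other contains the antipodal arc $\bar A$. By (2), $f_T(u)f_T(\bar u)=(1-\gamma^2)^T$ for every $u$ off the query lines. The Cauchy–Schwarz inequality and $\mu(A)\ge\frac14$ now give
$$\min\{P_T(U),P_T(V)\}\ge P_T(A)P_T(\bar A)\ge\Bigl(\int_A\sqrt{f_T(u)f_T(\bar u)}\,d\mu(u)\Bigr)^2\ge\frac{(1-\gamma^2)^T}{16}.$$
Together with (6), this yields $f_T(t)\le8K\kappa^{-T}\le2K\kappa^{-T}/\alpha$. ∎

### B DC² without Noise

If $\rho=0$, then $f_m$ is constant on an arc containing $h^\perp$ and zero elsewhere. Each round halves this arc. The error after $T$ rounds is therefore at most $2\pi\,2^{-T}$, which is less than $\epsilon$ under (1). This completes the proof of Theorem 1. ∎

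### C Analysis of the Original Number of Rounds

This appendix is not used in the proofs. It shows why the explicit formula of [3] has to be replaced.

For fixed $\rho$ and $\delta$, the threshold $M+\max\{T_0,T_1,T_2,T_3\}$ in [3, Theorem 1] equals
$$\frac{8\log(1/\epsilon)}{\log(1+\gamma)}+O(1)\qquad\text{as }\epsilon\to0 .$$
For $\rho=0.45$, that is $\gamma=0.1$, this is at most $84\log\frac1\epsilon+O(1)$.

Draw $h^\perp$ from $\mu$, so that $f_T$ is its true posterior density. Then
$$\mathbb E\int f_T^2\,d\mu=\mathbb Ef_T(h^\perp)=\prod_{m\le T}\mathbb E(1+\gamma\xi_m)=(1+\gamma^2)^T .$$
The set $B$ of points within distance $\epsilon$ of the output has $\mu(B)\le\epsilon$. By Cauchy–Schwarz, the success probability is
$$\mathbb E\int_Bf_T\,d\mu\le\sqrt{\epsilon\,e^{\gamma^2T}} .$$
At the threshold above this is $O(\epsilon^{0.08})$, which tends to $0$. So for small $\epsilon$ that number of rounds fails for some target.

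The same computation shows that the coefficient of $\log\frac1\epsilon$ must be at least $\gamma^{-2}$. We do not know whether the mode of DC² attains this order in place of the $\gamma^{-3}$ in (1).

### D Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Each call keeps $E$ orthonormal and reduces its size by one, so there are $d-1$ calls. Let $v_j$ be the projection of $h^*$ onto the plane of call $j$. Let $\phi_j$ be the angle between $v_j$ and the output of that call, with $\phi_j=0$ if $v_j=0$.

The sum $\sum_{e\in E}\langle h^*,e\rangle^2$ starts at $1$. Call $j$ replaces a contribution $\|v_j\|^2$ to this sum by $\|v_j\|^2\cos^2\phi_j$. Hence
$$L:=1-\langle h^*,\hat h\rangle^2=\sum_{j=1}^{d-1}\|v_j\|^2\sin^2\phi_j.\tag{7}$$
If the last call is $1$-accurate, then $\langle h^*,\hat h\rangle\ge0$, and so
$$\|\hat h-h^*\|^2=2\bigl(1-\langle h^*,\hat h\rangle\bigr)\le2L.\tag{8}$$
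With probability at least $1-(d-1)\delta$, all calls are $\epsilon$-accurate. In that case $\sin\phi_j\le2\sin(\phi_j/2)\le\epsilon$ for every $j$. Thus $L\le(d-1)\epsilon^2$, and (8) finishes the proof. ∎

*Proof of Corollary 3.* Put $\eta=\epsilon^2\delta/5$. In stage $k=1,2,\dots$, pair up the vectors of $E$, leaving at most one unpaired. Couple each pair, using Theorem 1 with both parameters equal to $\eta2^{-k}$.

Given the past, a call in stage $k$ has $\mathbb E\sin^2\phi_j\le(\eta2^{-k})^2+\eta2^{-k}\le2\eta2^{-k}$. The planes of one stage are mutually orthogonal, so their weights $\|v_j\|^2$ sum to at most $1$. By (7), $\mathbb EL\le2\eta$, and hence $\Pr[L\ge\epsilon^2/2]\le4\delta/5$. The last call is inaccurate with probability at most $\delta/5$. By (8), $\|\hat h-h^*\|<\epsilon$ with probability at least $1-\delta$.

Stage $k$ has at most $d\,2^{1-k}$ calls, each with $O(k+\log\frac1\eta)$ rounds. Summing over $k$ gives $O(d\log\frac1\eta)$ queries and $O(d\log^2\frac1\eta)$ operations. Each output is stored as two coefficients, and one pass down the tree recovers the coordinates of $\hat h$ in $O(d)$ operations. ∎
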